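\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\wh}{\widehat}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Exact minimax rate for the classification of sampled scalar SDE paths, uniformly in the coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification when each class is a scalar time-homogeneous diffusion. The learning sample consists of $N$ paths observed continuously on $[0,1]$, and the path to be classified is observed at $n$ given times. We assume only that the drift, the diffusion coefficient and its reciprocal are locally bounded Borel functions, and that there is no explosion. Over this class, the minimax excess risk with respect to the Bayes rule for the $n$ observations is of exact order $\min(1,\sqrt{n/N})$. The constants are absolute and there is no logarithmic factor. The upper bound comes from one estimator of the path law, which does not depend on the observation times and whose $n$-dimensional marginals each converge at this rate in total variation. It resamples paths conditionally on their pooled local time. No uniform rate exists if the learning paths are observed on a finite grid, or if the drifts may depend on time.
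\end{abstract}

\section{Introduction}

Diffusion processes are a standard model for functional data, and they lead to classifiers with polynomial rates of convergence. The known rates are obtained by estimating the coefficients. They require a known degree of smoothness, or adapt to it, and their constants depend on ellipticity and growth bounds. Ella-Mintsa \cite{EM25} compares four such sets of assumptions. The rate $N^{-\beta/(2\beta+1)}$, where $\beta$ is the H\"older exponent, comes there with an extra factor that changes according to whether the drifts are bounded, integrable, compactly supported or unbounded.

This comparison raises a basic question: what can be guaranteed when all these assumptions are removed? For ordinary data the answer is nothing, even for one real feature \cite{Dev82}. We show that scalar diffusions behave differently. If the learning paths are observed continuously, then classifying $n$ values of a new path is, in the minimax sense, as hard as a parametric problem of dimension $n$, and no harder. This holds although the densities of the two classes can be arbitrarily rough and arbitrarily concentrated.

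\paragraph*{Related works.}
Classification of diffusion paths goes back to Cadre \cite{Cad13}. Gadat, Gerchinovitz and Marteau \cite{GGM20} determined the minimax rates, up to logarithms, in the white noise model. For state-dependent coefficients and discrete observations, plug-in rules are studied in \cite{DDET24,EM25} and empirical risk minimization in \cite{DE25}. Recent papers obtain fast rates under low-noise or separation conditions \cite{EM26,MR26}, and treat several dimensions with neural networks \cite{ZFL26}. These works impose regularity on the coefficients and compare with the Bayes rule for the whole path.

The work closest to our observation scheme is that of Comte and Marie \cite{CM24}, followed by \cite{MS25}. It estimates the transition density from $N$ continuous paths, at nonparametric rates, for regular coefficients and uniformly elliptic noise. It is also classical that local time estimates the invariant density of an ergodic scalar diffusion at the parametric rate \cite{Kut04}. None of these bounds is uniform over the class considered here.

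Our proof uses several known ideas. Brownian motion conditioned on its local time was studied by Warren and Yor \cite{WY98} and Aldous \cite{Ald98}; see also \cite{AHS23}. We use such a conditional law as an estimator, and analyze it by the Lehmann--Scheff\'e argument \cite{LS50}. The path decompositions are those of Williams \cite{Wil74}, and stopping a path according to its range goes back to Imhof \cite{Imh85}. Lemma~\ref{lm:rot} combines a random rotation with the usual derivation of level-two inequalities from hypercontractivity \cite{Nel73,OD14}.

\paragraph*{Main contributions.}
The results below hold under Assumption~\ref{ass:main}, with continuous learning paths unless stated otherwise. They are collected in Table~\ref{tab:rates}.
\begin{enumerate}
\item We construct an estimator of the law of a scalar diffusion whose marginal at any $n$ given times has expected total variation error at most $C\sqrt{n/N}$, with $C$ absolute.
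\item We deduce the exact order $\min(1,\sqrt{n/N})$ of the minimax excess risk for sampled paths. Uniformly consistent classification is thus possible if and only if $n=o(N)$.
\item We show that neither continuous learning paths nor time homogeneity can be dropped.
\item For bounded, uniformly elliptic coefficients and a regular grid, the same classifier improves $\sqrt n$ to $n^{1/4}$, up to a logarithmic factor. If the coefficients are also Lipschitz and the diffusion coefficient is common to both classes, a suitable $n$ gives the rate $\sqrt{\log N}\,N^{-1/3}$ against the Bayes rule for the whole path.
\end{enumerate}

\paragraph*{Outline of the paper.}
Section~\ref{sec:setting} describes the model. Section~\ref{sec:rates} constructs the estimator and states the results, and Section~\ref{sec:conclusion} concludes. The results are proved in Section~\ref{sec:proofs}, and the lemmas in the appendix.

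\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Coefficients} & \textbf{Learning paths} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
Assumption~\ref{ass:main} & continuous & $\frac1{25}\min(1,\sqrt{n/N})$ & $C\sqrt{n/N}$\\
Assumption~\ref{ass:main} & on a finite grid & $1/2$ & --\\
Assumption~\ref{ass:ell}, $t_k=k/n$ & continuous & -- & $C_L\log^{3/4}(N)\,n^{1/4}N^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{\small\textit{Minimax excess risk with respect to the Bayes rule for $n$ values of the new path.}}
\label{tab:rates}
\end{table}

\section{Statistical setting}\label{sec:setting}

The label $Y\in\{0,1\}$ has unknown law $(p_0^*,p_1^*)$, and the feature solves
\begin{equation}\label{eq:model}
dX_t=b_Y^*(X_t)\,dt+\sigma_Y^*(X_t)\,dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a Brownian motion independent of $Y$. The four coefficients are unknown. The model of \cite{EM25} corresponds to $\sigma_0^*=\sigma_1^*$. The learning sample $\mathcal D_N$ consists of $N$ independent copies of $((X_t)_{t\in[0,1]},Y)$. Of the new path we observe $\bar X=(X_{t_1},\dots,X_{t_n})$, where $\bt=(t_1,\dots,t_n)$ is deterministic and $0=t_0<t_1<\dots<t_n\le1$.

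\subsection{Notation and definitions}

For a finite signed measure, $\|\mu\|$ is the mass of $|\mu|$ and $\mu_+$ is the positive part. For finite positive measures, $\mu\wedge\nu$ is their minimum and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The function $H^2$ is jointly convex and
\[
H^2\Big(\sum_i\mu_i,\sum_i\nu_i\Big)\le\sum_iH^2(\mu_i,\nu_i),\qquad H^2(\mu,\nu)\le\|\mu\|+\|\nu\|.
\]
For probability measures, $\|\mu-\nu\|\le2H(\mu,\nu)$. If $P$ is a law on paths, $P^\bt$ is its marginal at the times $\bt$. The letters $C,c$ denote absolute positive constants, and $C_L$ a constant depending only on $L$.

For a diffusion with coefficients $(b,\sigma)$, we write $P_x$ for its law from $x$ and $T_z$ for the hitting time of $z$. The scale function and speed measure are given by
\[
S'(z)=\exp\Big(-2\int_0^z b/\sigma^2\Big),\qquad m(dz)=\frac{2\,dz}{S'(z)\sigma^2(z)}.
\]
The local time of a piece of path is the function $\mathcal L$ such that $\int f(X)\,d\langle X\rangle=\int f(z)\mathcal L(z)\,dz$. The occupation measure of this piece has density $\mathcal L/\sigma^2$.

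\subsection{Assumptions}

\begin{assumption}\label{ass:main}
The functions $b$, $\sigma>0$ and $1/\sigma$ are Borel and locally bounded, and the diffusion with coefficients $(b,\sigma)$ does not explode.
\end{assumption}

The equation then has a weak solution, unique in law, which is a regular diffusion \cite[Section 5.5]{KS91}. The assumption is qualitative: the local bounds enter neither the procedure nor the constants. We write $\mathbf F$ for the set of models \eqref{eq:model} in which both classes satisfy it. The next assumption, which is stronger, is used only in Section~\ref{subsec:ell}.

\begin{assumption}\label{ass:ell}
The functions $b$ and $\sigma$ are Borel, $|b|\le L$ and $1/L\le\sigma\le L$.
\end{assumption}

\subsection{Bayes classifier}

A classifier is a Borel map $g:\R^n\to\{0,1\}$, with risk $\cR(g)=\PP(g(\bar X)\ne Y)$. Let $P_{(i)}$ be the path law of class $i$. The minimal risk $\cR^*_\bt$ is attained by predicting $1$ where the density of $p_1^*P_{(1)}^\bt$ exceeds that of $p_0^*P_{(0)}^\bt$. We write $\cR^*\le\cR_\bt^*$ for the Bayes risk when the whole new path is observed.

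\subsection{The empirical plug-in type classifier}

Let $N_i$ be the number of learning paths in class $i$, and let $\wh p_i=N_i/N$. Let $\wh P_{(i)}$ be the estimator of Section~\ref{subsec:est} computed from these paths. If $\wh f_i$ is the density of $\wh P_{(i)}^\bt$ with respect to $\wh P_{(0)}^\bt+\wh P_{(1)}^\bt$, we set
\[
\wh g=\one\{\wh p_1\wh f_1>\wh p_0\wh f_0\}.
\]

\section{Minimax rate of the excess risk}\label{sec:rates}

\subsection{Nonparametric estimator of the path law}\label{subsec:est}

In this section we consider one class. The data are $N$ independent paths on $[0,1]$, started at $0$, with coefficients $(b,\sigma)$ and law $P$.

\subsubsection{Crossings and their resampling}

A \emph{crossing} of a bounded interval $K=(A,B)$ is a path of the diffusion started at $A$, conditioned to reach $B$ before returning to $A$, and stopped at $B$. In natural scale and in the clock of its quadratic variation, it is a three-dimensional Bessel process started at its origin. Its law $\Gamma$ depends only on the coefficients on $K$.

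Let $\gamma^1,\dots,\gamma^M$ be independent crossings, and let $\Lambda_M$ be the sum of their local times. We estimate $\Gamma$ by
\begin{equation}\label{eq:RB}
\wh\Gamma=\text{the conditional law of $\gamma^1$ given $\Lambda_M$}.
\end{equation}
Lemma~\ref{lm:suff} shows that $\wh\Gamma$ is a statistic, which can be described as follows. Draw a path from the conditional law \eqref{eq:RB} computed for standard Brownian motion, at the observed value of $\Lambda_M$. Then change its clock so that $d\langle X\rangle=\sigma^2(X)dt$. Here $\sigma^2$ is the ratio of $\Lambda_M$ to the pooled occupation density, so it is read from the data.

\subsubsection{Building crossings from the learning paths}

Let $0\in K$. A \emph{relay} is a path assembled from learning paths, which are taken in order and used once. When the relay is at $y$, it takes the next learning path. If this path does not visit $y$, it is discarded. Otherwise the relay follows it from its first visit to $y$ until time $1$, or until the relay stops. We use three kinds of relay.
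\begin{itemize}
\item An \emph{exit relay} starts at a given $x\in K$ and stops on leaving $K$.
\item An \emph{upward relay} starts at $0$ and stops at $B$. It starts again from $0$ whenever the path that it follows ends at a point $y\le0$. We keep only the piece after its last visit to $0$.
\item A \emph{downward relay} is defined symmetrically, with target $A$.
\end{itemize}
Concatenate a time-reversed downward relay, an exit relay from $0$ cut at its last visit to $0$, and an upward relay. By Lemma~\ref{lm:relay}, the result is a crossing of $K$.

\subsubsection{The estimator and its risk bound}

Split the sample into two halves of size $N'=\lfloor N/2\rfloor$, and let $J=\lfloor\frac12\log_2N\rfloor$. For $1\le j\le J$, let $B_j$ be the $\lceil2^{-j}N'\rceil$-th largest of the maxima of the paths in the first half. Define $A_j$ symmetrically from the minima. Set
\[
K_j=(A_j,B_j),\qquad A_0=B_0=0,\qquad M_j=\lfloor2^{-j}N'/20\rfloor .
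\]
For each $j$, go through the second half anew. Build $M_j$ crossings of $K_j$, and $M_j$ exit relays in $K_j$ from each of $A_{j-1}$ and $B_{j-1}$. The crossings give $\wh\Gamma_j$ by \eqref{eq:RB}. Let $\wh h_j(x)$ be the proportion of the exit relays from $x$ that end at $B_j$.

The estimator $\wh P$ is the law on $[0,1]$ of a path generated in $J$ stages. Stage $j$ starts at the current position $x\in\{A_{j-1},B_{j-1}\}$. Draw a path from $\wh\Gamma_j$, reverse it in time with probability $1-\wh h_j(x)$, and follow it from its first visit to $x$ until its end. After stage $J$ the generated path stays constant. If $N$ is too small for this construction, or if the learning paths run out, $\wh P$ is the point mass at the zero path.

\begin{theo}\label{thm:law}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:main}, for all $N,n\ge1$ and all $\bt$,
\[
\E\big\|\wh P^\bt-P^\bt\big\|\le C\sqrt{n/N}.
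\]
\end{theo}

Two features of the class make this delicate. With a large drift the motion is almost deterministic, so averaging the data over any fixed time window biases the law of $X_t$ severely. Moreover, a random delay spread over many time scales can precede this motion, so no single window is adequate even for one model. The proof deals with both by stopping the path according to its range. This gives a crude bound for eight crossings (Lemma~\ref{lm:env}). The Gaussian structure of local time then turns the crude bound into the exact rate (Lemma~\ref{lm:rot}).

\subsection{Minimax rates for the plug-in classifier}

\begin{theo}\label{thm:upper}
There is an absolute constant $C$ such that, for all $N,n\ge1$ and all $\bt$,
\[
\sup_{\mathbf F}\ \E\big[\cR(\wh g)-\cR^*_\bt\big]\le C\sqrt{n/N}.
\]
\end{theo}

No lower bound on the class probabilities is needed, and $t_n$ may equal the learning horizon. The next theorem shows that the order is exact.

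\begin{theo}\label{thm:lower}
For all $N,n\ge1$ and all $\bt$,
\[
\inf_{\widetilde g}\ \sup_{\mathbf F}\ \E\big[\cR(\widetilde g)-\cR^*_\bt\big]\ge\frac1{25}\min\big(1,\sqrt{n/N}\big),
\]
where the infimum is over all classifiers built from $\mathcal D_N$. The bound already holds over the models with $\sigma_0^*=\sigma_1^*=1$, equal class probabilities and bounded Lipschitz drifts, with no common bound on their size.
\end{theo}

The upper bound depends on both the observation scheme and the homogeneity of the model.

\begin{prop}\label{prop:nfl}
For all $N,n\ge1$ and all $\bt$, the minimax excess risk with respect to $\cR^*_\bt$ is at least $1/2$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The model belongs to $\mathbf F$, but the learning paths are observed only on a fixed finite grid.
\item The learning paths are continuous and $\sigma_0^*=\sigma_1^*=1$, but the drifts are arbitrary bounded functions of time and position.
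\end{enumerate}
\end{prop}

\subsection{Case of bounded and elliptic coefficients}\label{subsec:ell}

Under Assumption~\ref{ass:ell}, a path crosses a short interval many times. The estimator benefits from this without any modification.

\begin{theo}\label{thm:ell}
Suppose that both classes satisfy Assumption~\ref{ass:ell}, that $t_k=k/n$ and that $N\ge2$. Then
\[
\E\big[\cR(\wh g)-\cR^*_\bt\big]\le C_L\log^{3/4}(N)\,n^{1/4}N^{-1/2}.
\]
If in addition $\sigma_0^*=\sigma_1^*$, all the coefficients are $L$-Lipschitz and $n=\lceil N^{2/3}/\log N\rceil$, then
\[
\E\big[\cR(\wh g)-\cR^*\big]\le C_L\sqrt{\log N}\,N^{-1/3}.
\]
\end{theo}

For $\beta=1$, bounded drifts and an unknown diffusion coefficient, the upper bound of \cite{EM25} is of order $\exp(c\sqrt{\log N})N^{-1/3}$. That bound uses discrete learning paths, whereas ours uses continuous ones.

\section{Conclusion}\label{sec:conclusion}

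For scalar time-homogeneous diffusions under Assumption~\ref{ass:main}, the number of continuous learning paths needed to classify $n$ values of a new path with small excess risk $\varepsilon$ is of order $n/\varepsilon^2$. No smoothness, uniform ellipticity or growth bound is involved.

Two questions remain. The estimator is defined through a conditional law, and we have not studied the cost of simulating it. Also, by Proposition~\ref{prop:nfl}, a version with discrete learning paths requires some quantitative assumption, and the weakest such assumption is unknown to us.

\section{Proofs}\label{sec:proofs}

We use the following classical facts. They follow by scale and time change from the corresponding statements for Brownian motion and the three-dimensional Bessel process; see \cite{Wil74} and \cite[Chapters VI, VII, XI and XII]{RY99}. Let $I=(\alpha,\omega)$ be bounded and $x\in I$.
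\begin{enumerate}[label=(C\arabic*)]
\item The time reversal of a crossing of $I$ is a downward crossing of $I$. The parts of a crossing before and after $T_x$ are independent. The first is a crossing of $(\alpha,x)$, and the second has law $P_x(\cdot\mid T_\omega<T_\alpha)$. This conditioned process is a diffusion with coefficient $\sigma$ and scale $-1/(S-S(\alpha))$. On subintervals it has the same crossing laws as the original process.
\item A path from $x$, stopped on leaving $I$, splits at its last visit to $x$ into two independent parts. Given that it ends at $\omega$, the second part is a crossing of $(x,\omega)$. In particular, a crossing contains a crossing of every subinterval.
\item The excursions above the running minimum form a Poisson process indexed by the level $o$ of the minimum. Those that reach $z$ have intensity $S'(o)\,do/|S(z)-S(o)|$, and up to $T_z$ they are crossings from $o$ to $z$. The same holds below the running maximum.
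\item (Ray--Knight.) The occupation measure of a crossing of $I$ has the law of $|\Phi|^2m$. Here $\Phi$ is the centered circular complex Gaussian field with
\[
\E\,\Phi(y)\overline{\Phi(y')}=G_I(y,y')=\frac{(S(y)-S(\alpha))(S(\omega)-S(y'))}{S(\omega)-S(\alpha)},\qquad y\le y'.
\]
\end{enumerate}
By (C4), the duration of a crossing is a sum of independent exponential variables whose means are the eigenvalues of $G_I$ on $L^2(m)$. Its mean and standard deviation are
\[
a(I)=\int G_I(y,y)\,m(dy),\qquad v(I)=\Big(\iint G_I^2\,dm\,dm\Big)^{1/2}\ge\|G_I\|_{\rm op}.
\]
Both are continuous in $I$, strictly increasing under inclusion, and zero on points. The duration has a log-concave density, which is therefore bounded by $1/v(I)$ \cite[Lemma 5.5]{LV07}.

For a fixed $K=(A,B)$, write $Q_x=P_x(\cdot\mid T_B<T_A)$. We prolong these paths, and the crossings of $K$, by $X_r=B+r-T_B$ for $r\ge T_B$. A position beyond $B$ thus records the exit time. Let $Q_{x,t}$ be the law of $X_t$ under $Q_x$. Let $\wh Q^M_{x,t}$ be the conditional law of $\gamma^1(T_x+t)$ given $\Lambda_M$, and put
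\[
\Delta_M(x,t)=\E H^2\big(\wh Q^M_{x,t},Q_{x,t}\big).
\]

\subsection{Proof of Theorem~\ref{thm:law}}

The proof uses five lemmas, which are proved in the appendix.

\begin{lemme}\label{lm:suff}
Fix $K$ and $\sigma$. The conditional law \eqref{eq:RB} has a version that does not depend on the drift. Let $F\ge0$ be a function of $\gamma^1,\dots,\gamma^M$ and let $D$ be a measurable set of paths. If $\E F=\Gamma(D)$ for every bounded Borel drift on $K$, then $\E[F\mid\Lambda_M]=\wh\Gamma(D)$.
\end{lemme}

\begin{lemme}\label{lm:relay}
Suppose that $P(T_A\le1)\ge\pi$ and $P(T_B\le1)\ge\pi$ for some $\pi>0$, and that infinitely many learning paths are available. Then successive relays are independent. An exit relay from $x$ has law $P_x$, stopped on leaving $K$, and the concatenation of three relays defined in Section~\ref{subsec:est} is a crossing of $K$. Given the past, each learning path ends the current relay with probability at least $\pi$.
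\end{lemme}

\begin{lemme}\label{lm:env}
For all $x\in K$, $t>0$ and integers $\ell\ge1$, there is a deterministic measure $\cE_\ell$, depending on the model, such that
\[
\|\cE_\ell\|\le Ce^{13\ell},\qquad \E\big\|(\wh Q^8_{x,t}-\cE_\ell)_+\big\|\le Ce^{-\ell}.
\]
\end{lemme}

\begin{lemme}\label{lm:rot}
Let $g$ be a function of $\Lambda_8$ with values in $[0,1]$ and mean $\epsilon>0$. For $M\ge8$,
\[
\E\Big(\sqrt{\E[g\mid\Lambda_M]}-\sqrt\epsilon\Big)^2\le\frac CM\,\epsilon\log^2(e/\epsilon).
\]
\end{lemme}

The last lemma is known \cite{Jay09,FHQR24}. We include a short proof for completeness.

\begin{lemme}\label{lm:chain}
Let $\mu,\mu'$ be two laws of a vector $(U_1,\dots,U_n)$, and let $\mu_k,\mu'_k$ be the corresponding conditional laws of $U_k$ given $U_1,\dots,U_{k-1}$. Then $H^2(\mu,\mu')\le10\sum_k\E_\mu H^2(\mu_k,\mu_k')$.
\end{lemme}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:law}}]
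\emph{Step 1: one transition.} We show that
\begin{equation}\label{eq:one}
\Delta_M(x,t)\le C/M\qquad\text{for all }M\ge1,\ x\in K,\ t>0.
\end{equation}
Since $H^2\le2$, we may assume $M\ge8$. Drop $x,t$ from the notation. Replacing $\cE_\ell$ by $\cE_1+\dots+\cE_\ell$, we may assume that the measures of Lemma~\ref{lm:env} increase with $\ell$. Put $\cE_0=0$ and
\[
\xi_\ell=\wh Q^8\wedge\cE_\ell-\wh Q^8\wedge\cE_{\ell-1}.
\]
Then $\wh Q^8=\sum_{\ell\ge1}\xi_\ell$ almost surely, $\xi_\ell\le\cE_\ell$ and $\E\|\xi_\ell\|\le Ce^{-\ell}$. Let $\epsilon_\ell(y)$ be the mean of $d\xi_\ell/d\cE_\ell(y)$.

Since $\Lambda_M-\Lambda_8$ is independent of the first eight crossings, $\wh Q^M=\E[\wh Q^8\mid\Lambda_M]$. By subadditivity of $H^2$ and Lemma~\ref{lm:rot}, applied at each $y$,
\[
\Delta_M\le\frac CM\sum_{\ell\ge1}\int\epsilon_\ell\log^2(e/\epsilon_\ell)\,d\cE_\ell .
\]
Comparing $\epsilon$ with $e^{-30\ell}$ gives $\epsilon\log^2(e/\epsilon)\le(1+30\ell)^2\epsilon+Ce^{-15\ell}$ on $[0,1]$. The $\ell$-th integral is therefore at most $C\ell^2e^{-\ell}$, and \eqref{eq:one} follows.

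\smallskip
\emph{Step 2: several transitions.} Let $M\ge2$, $x\in K$ and $0=r_0<r_1<\dots<r_n$. Put $U_k=\gamma^1(T_x+r_k)$. Let $\mu$ be the law of $(U_1,\dots,U_n)$ and $\wh\mu$ its conditional law given $\Lambda_M$, which is a marginal of $\wh\Gamma$. We claim that
\begin{equation}\label{eq:many}
\E H^2(\wh\mu,\mu)\le10\sum_{k=1}^n\E\big[\one\{U_{k-1}\in K\}\,\Delta_{M-1}(U_{k-1},r_k-r_{k-1})\big]\le\frac{Cn}M .
\end{equation}
Apply Lemma~\ref{lm:chain}, with expectation under $\wh\mu$, and average over $\Lambda_M$. The $k$-th term compares the law of $U_k$ given $(U_1,\dots,U_{k-1},\Lambda_M)$ with its law given $U_{k-1}$. By convexity, this term can only increase if we also condition on the whole of $\gamma^1$ up to time $T_x+r_{k-1}$.

Fix this past, and put $y=U_{k-1}$ and $r=r_k-r_{k-1}$. If $y\notin K$, then $U_k$ is determined and the term vanishes. Otherwise, knowing $\Lambda_M$ amounts to knowing $\Lambda'$, defined as $\Lambda_M$ minus the local time of the past. By (C1), $\Lambda'$ is the total local time of $M$ paths with law $Q_y$ and $M-1$ crossings of $(A,y)$, all independent. Exchanging the first two $Q_y$-paths preserves the joint law and does not change $\Lambda'$. Hence the law of $U_k$ given $\Lambda'$ equals that of $\gamma^2(T_y+r)$ given $\Lambda'$. The latter is $\E[\wh Q^{M-1}_{y,r}\mid\Lambda']$, where $\wh Q^{M-1}_{y,r}$ is built from $\gamma^2,\dots,\gamma^M$. Convexity and \eqref{eq:one} give \eqref{eq:many}. By (C1), the same bound holds for the time reversal of $\wh\Gamma$, as an estimator of the downward crossing law.

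\smallskip
\emph{Step 3: the stages.} We may assume that $N$ exceeds an absolute constant. For $z>0$, (C2) and (C4) give $P(T_z=1)=0$. Since the diffusion exceeds $z$ immediately after hitting it, the maximum of a learning path has no atom. The same holds for the minimum. Thus $P(T_z\le1)$, evaluated at $z=B_j$ or $z=A_j$, is the $\lceil2^{-j}N'\rceil$-th smallest of $N'$ uniform variables. As $2^{-j}N'\ge c\sqrt N$, Chernoff's inequality shows that, with probability at least $1-C/N$,
\begin{equation}\label{eq:levels}
2^{-j-1}\le P(T_z\le1)\le2^{-j+1}\qquad\text{for all }1\le j\le J\text{ and }z\in\{A_j,B_j\}.
\end{equation}
Fix a first half satisfying \eqref{eq:levels}, and extend the second half to an infinite sample. Stage $j$ needs $5M_j\le2^{-j-2}N'$ relays. By Lemma~\ref{lm:relay} and Chernoff's inequality, they use more than $N'$ paths with probability at most $\exp(-2^{-j}N'/16)$. At a cost $C/N$, we may therefore analyze the estimator built from the infinite sample.

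Cut a true path into stages at its exit times from $K_1,K_2,\dots$. Suppose that stage $j$ starts at position $x$ and time $s<t_n$. Its output consists of the exit side and the positions at the times $t_k>s$, the path being prolonged at unit speed beyond that side. This output determines the observations made during the stage. If the stage ends before $t_n$, it also determines the time and place at which the next stage starts.

The true exit side is Bernoulli, and $\wh h_j(x)$ estimates its parameter with mean error at most $M_j^{-1/2}$. Given the side, \eqref{eq:many} applies. So, for every $(x,s)$, the true and estimated laws of the output are at expected distance at most $C\sqrt{n/M_j}$. By \eqref{eq:levels}, a true path starts stage $j$ before time $1$ with probability at most $2^{3-j}$. It leaves $K_J$ by time $1$ with probability at most $2^{2-J}$. Replacing the true stages by the estimated ones, one at a time and starting from the last, gives
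\[
\E\|\wh P^\bt-P^\bt\|\le C\sum_{j=1}^J2^{-j}\sqrt{\frac{n2^j}N}+C2^{-J}+\frac CN\le C\sqrt{\frac nN}.
\]
The replacement is made for each fixed value of the data, so it needs no independence between the estimators of different stages.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The rule $\wh g$ minimizes the risk computed under the estimated joint law. Hence
\begin{equation}\label{eq:plug}
\cR(\wh g)-\cR^*_\bt\le2\sum_{i=0}^1\Big(|\wh p_i-p_i^*|+p_i^*\big\|\wh P_{(i)}^\bt-P_{(i)}^\bt\big\|\Big).
\end{equation}
Given the labels, Theorem~\ref{thm:law} bounds the mean of the last norm by $C\sqrt{n/(N_i+1)}$. We conclude with Jensen's inequality, $\E[p_i^*/(N_i+1)]\le1/N$ and $\E|\wh p_i-p_i^*|\le N^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first show that the white noise model is a limit of models in $\mathbf F$. Take unit diffusion coefficients, $p_0^*=p_1^*=1/2$, and
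\[
b_i^*(x)=V+(2i-1)f(x/V),
\]
with $f$ bounded and Lipschitz. In class $i$, the process $\xi_t=X_t-Vt$ has drift $(2i-1)f(t+\xi_t/V)$. By Girsanov's theorem, its Kullback--Leibler divergence from Brownian motion with drift $(2i-1)f(t)$ is $O(V^{-2})$. So the laws converge in total variation as $V\to\infty$, and the limit is continuous in $f\in L^2[0,1]$. It is thus enough to prove the bound for a finite family of functions $f\in L^2[0,1]$ in the limit model.

Let $d=\min(n,N)$ and $\varepsilon=1/(5\sqrt N)$. Draw $\vartheta$ uniformly from $\{-\varepsilon,\varepsilon\}^d$ and take
\[
f=\sum_{k=1}^d\vartheta_k(t_k-t_{k-1})^{-1/2}\one_{(t_{k-1},t_k]}.
\]
The vector $Z\in\R^d$ of normalized increments of $\xi$ is sufficient for $(\vartheta,Y)$, and has law $\mathcal N((2Y-1)\vartheta,I_d)$. Since $\varepsilon\sqrt d\le1/5$, the Bayes risk is
\[
\PP\big(\mathcal N(0,1)>\varepsilon\sqrt d\big)\le\tfrac12-0.39\,\varepsilon\sqrt d .
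\]
Given $\mathcal D_N$, the $\vartheta_k$ are independent with means $\varepsilon\tau_k$, where $\tau_k=\tanh(\varepsilon\sum_j(2Y_j-1)Z_k^j)$. We have $\E\tau_k^2\le\varepsilon^2(N+N^2\varepsilon^2)=26/625$. Given $\mathcal D_N$ and the new label, the coordinates of the new $Z$ are independent. Their densities with respect to $\frac12\mathcal N(\varepsilon,1)+\frac12\mathcal N(-\varepsilon,1)$ are $1\pm\tau_k\tanh(\varepsilon z)$.

Since $(\sqrt{1+w}-\sqrt{1-w})^2\le2w^2$, the Hellinger distance between these two predictive laws satisfies $H^2\le2\varepsilon^2(1+\varepsilon^2)\sum_k\tau_k^2$. Hence $\E H\le0.3\,\varepsilon\sqrt d$. Every classifier has average risk at least $(1-\E H)/2$. Its average excess risk is therefore at least $0.24\,\varepsilon\sqrt d>\frac1{25}\sqrt{d/N}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nfl}}

\begin{proof}
Take equal class probabilities. Let $f_0,f_1$ be smooth positive densities, proportional to the $\mathcal N(0,t_n)$ density $\varphi$ outside a compact set. Such densities approximate any density in $L^1$.

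For (i), take $\sigma_i^*=V$ and $b_i^*=V^2f_i'/(2f_i)$. This is an ergodic diffusion with invariant density $f_i$, run at speed $V^2$. As $V\to\infty$, its values at finitely many positive times converge in total variation to independent draws from $f_i$. For (ii), weight the Wiener measure by $(f_i/\varphi)(X_{t_n})$. This is the law of a diffusion with a bounded time-dependent drift. The variable $X_{t_n}$ is sufficient and has density $f_i$.

In both cases we are reduced to a fixed total number of independent draws from arbitrary densities $f_0,f_1$, and we argue as in \cite{Dev82}. Divide $[0,1]$ into $2D$ equal cells, assign a random half of them to each class, and let $f_i$ be uniform on the cells of class $i$. The Bayes risk is $0$. Whatever the labels, the joint law of all the draws, averaged over the assignment, tends in total variation to the uniform law as $D\to\infty$. So the average risk tends to $1/2$, uniformly over classifiers.
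\end{proof}

\subsection{Proof of Theorem~\ref{thm:ell}}

\begin{proof}
We first refine \eqref{eq:one}. Let $y\in I=(\alpha,\omega)$ with $[\alpha,\omega]\subset K$. Let $T_I$ be the exit time from $I$ and $q=Q_\omega(T_B<T_\alpha)$. We claim that, for $M\ge2$,
\begin{equation}\label{eq:local}
\Delta_M(y,r)\le Cq/M+2Q_y(T_I\le r).
\end{equation}
Each crossing of $K$ contains a geometric number, with mean $1/q$, of successive passages from $\alpha$ to $\omega$. Their total number $M'\ge M$ is negative binomial, so $\E[1/M']\le q/(M-1)$. Given $M'$, the passages are independent with law $Q_\alpha$ stopped at $T_\omega$.

In half of the passages, record the side through which $I$ is left after the first visit to $y$. Let $\wh h$ be the frequency of $\omega$. The other half contain crossings of $I$, to which we apply \eqref{eq:RB}. Under the resulting law and its reversal, let $\wh Q^+$ and $\wh Q^-$ be the laws of the position at time $T_y+r$, restricted to $I$. Finally, let $X$ be the part of $\gamma^1$ after $T_y$. Then
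\[
\wh h\,\wh Q^++(1-\wh h)\,\wh Q^-+\delta_{X_r}\one\{T_I\le r\}
\]
has mean $Q_{y,r}$ for every drift. By \eqref{eq:one}, the binomial variance and subadditivity, its squared Hellinger risk is at most $C\,\E[1/M']+2Q_y(T_I\le r)$. By Lemma~\ref{lm:suff}, its conditional mean given $\Lambda_M$ is $\wh Q^M_{y,r}$. Convexity proves \eqref{eq:local}.

Now consider one class under Assumption~\ref{ass:ell}. We may assume $n\le N^2$. Take $I=(y-\rho,y+\rho)$ with $\rho=C_L\sqrt{\log(N)/n}$, so that $P_y(T_I\le1/n)\le N^{-3}$ for all $y$. Put
\[
\psi(y)=\frac{\rho}{\max\big(\rho,\ \min(1,|y-A|,|y-B|)\big)}.
\]
If $\psi(y)=1$, we use \eqref{eq:one}. Otherwise \eqref{eq:local} applies. Since $\log S'$ is $2L^3$-Lipschitz,
\[
q=\frac{(S(\omega)-S(\alpha))(S(B)-S(A))}{(S(B)-S(\alpha))(S(\omega)-S(A))}
\le\frac{S(\omega)-S(\alpha)}{S(B)-S(\alpha)}+\frac{S(\omega)-S(\alpha)}{S(\omega)-S(A)}\le C_L\psi(y).
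\]
The same bound holds in the downward direction. Average the first inequality of \eqref{eq:many} over the true exit side. The two conditioned laws recombine into $P_x$, so the average is at most
\[
\frac{C_L}M\Big(1+\sum_{k\ge1}\E_x\psi(X_{r_k})\Big)+CnN^{-3},
\]
where $r_1,r_2,\dots\in[0,1]$ are spaced by $1/n$.

The function $\psi$ changes by a factor at most $2$ over a distance $\rho$. Hence the sum is at most $4n\,\E_x\int_0^2\psi(X_s)ds$. By Tanaka's formula, the expected occupation density on $[0,2]$ is at most $C_L$. So the sum is at most $C_Ln\rho\log N\le C_L\sqrt n\log^{3/2}N$. Step 3 of the proof of Theorem~\ref{thm:law} now applies with this quantity in place of $n$. Inequality \eqref{eq:plug} gives the first assertion.

For the second assertion, write $\sigma^*$ for the common diffusion coefficient. The posterior probability of class $1$ given the whole path is a $\frac14$-Lipschitz function of
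\[
\int_0^1\frac{b_1^*-b_0^*}{\sigma^{*2}}(X_s)\,dX_s-\frac12\int_0^1\frac{b_1^{*2}-b_0^{*2}}{\sigma^{*2}}(X_s)\,ds .
\]
Both integrands are bounded and Lipschitz. By It\^o's isometry, the left-point sums on the grid approximate this variable within $C_Ln^{-1/2}$ in $L^1$. The excess risk of a thresholded posterior is at most twice its $L^1$ error, so $\cR^*_\bt-\cR^*\le C_Ln^{-1/2}$. Adding the two bounds gives the result.
\end{proof}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:suff}}]
Put $\theta=b/\sigma^2$, and write $\Gamma^\theta$ for the crossing law. If $\theta$ is $C^1$, the formulas of Girsanov and It\^o give
\[
\frac{d\Gamma^\theta}{d\Gamma^0}\ \propto\ \exp\Big(-\frac12\int_K(\theta'+\theta^2)\mathcal L\Big),
\]
because the endpoints of a crossing are fixed. The likelihood ratio of $M$ crossings is thus a function of $\Lambda_M$, and the conditional law given $\Lambda_M$ is the same as for $\theta=0$.

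For bounded Borel $\theta$, take smooth $\theta_k\to\theta$ in $L^2(K)$. Extend both functions, and $\sigma$, by $1$ to the left of $A$. The laws of the two diffusions, started at $A$ and stopped at $T_B$, have Kullback--Leibler divergence $\frac12\int_K(\theta-\theta_k)^2\,\E\mathcal L\to0$. Their pieces after the last visit to $A$ are crossings. So $\Gamma^{\theta_k}\to\Gamma^\theta$ in total variation, and the identity defining the conditional law passes to the limit.

Changing the clock to the quadratic variation preserves local time and reduces $\sigma$ to $1$. This gives the description following \eqref{eq:RB}. By Brownian scaling, one kernel serves for all $K$, so $\wh\Gamma$ is jointly measurable in $K$ and the data.

For the second claim, let $V\ge0$ be continuous on $[A,B]$. Let $\phi\ge1$ solve $\frac12\phi''+\theta\phi'=V\phi$, with $\phi(A)=1$ and $\phi'(A)=0$. The martingale $\phi(X)\exp(-\int V(X)d\langle X\rangle)$ shows that $\Gamma^{\theta+\phi'/\phi}$ is proportional to $\exp(-\int V\mathcal L)\,\Gamma^\theta$. Both $F$ and $\wh\Gamma(D)$ are unbiased under this new drift. Hence, under the original one,
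\[
\E\Big[(F-\wh\Gamma(D))\exp\Big(-\int V\Lambda_M\Big)\Big]=0 .
\]
These exponentials are stable under products and generate the $\sigma$-field of $\Lambda_M$. The monotone class theorem concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:relay}}]
Suppose that the relay is at $y$. Given the past, and given that the next learning path first visits $y$ at time $r\le1$, its continuation is a diffusion from $y$ run for time $1-r$. By the Markov property, appending it continues the relay as a diffusion. If $y\ge0$, a learning path that reaches $B$ passes through $y$ and then ends an exit relay or an upward relay. The case $y\le0$ is symmetric, with $A$ and downward relays. This proves the last claim, shows that relays end, and identifies the law of an exit relay. The number of learning paths used is a stopping time for an i.i.d.\ sequence, so successive relays are independent.

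Consider an upward relay and a point $y\in(0,B)$. After each passage from $0$ to $y$, the relay evolves as a diffusion from $y$ until it leaves $(0,B)$, independently of the past. The first such attempt that ends at $B$ has law $P_y(\cdot\mid T_B<T_0)$. It is the part of the retained piece after its first visit to $y$. Letting $y\downarrow0$ shows that the retained piece is a crossing of $(0,B)$. Likewise, a reversed downward relay is a crossing of $(A,0)$. By (C1) and (C2), the concatenation is a crossing of $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:env}}]
Put $\eta=e^{-\ell}$. We construct a random measure $\widetilde Q$ from eight crossings. It will be unbiased for $Q_{x,t}$ under every drift, and will satisfy the required bound under the true drift. Lemma~\ref{lm:suff} then gives $\wh Q^8_{x,t}=\E[\widetilde Q\mid\Lambda_8]$, and Jensen's inequality concludes. In particular, the construction of $\widetilde Q$ may use the true model. In this proof, $S$, $m$ and $G_I$ refer to the conditioned diffusion $Q$, so $S(A+)=-\infty$. By (C1), this does not change $a(I)$ or $v(I)$.

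\smallskip
\emph{Step 1: a stopping time.} Using the true model, define
\[
\Psi(I)=a(I)+2\eta^{-2}v(I).
\]
For a path from $x$, let $\tau$ be the first time at which its range $I$ satisfies $\Psi(I)=t$, or at which it reaches $B$. At time $\tau$ the path is at one end $z$ of its range. Let $o$ be the other end.

The possible values of $o$ form a set $\mathcal O$, made of at most one interval on each side of $x$. The value of $o$ determines $z=z(o)$. On each side, $|z(o)-x|$ is nonincreasing in $|o-x|$. The interval $I_o$ between $o$ and $z$ satisfies $\Psi(I_o)\le t$, with equality unless $z=B$.

The path stops with other end $o$ exactly when it reaches $o$ before $z(o)$, and then makes an excursion from this new extreme that reaches $z(o)$. By (C3) and the compensation formula, $o$ has law
\[
\nu(do)=Q_x(T_o<T_z)\,\frac{S'(o)\,do}{|S(z)-S(o)|}.
\]
Moreover, given $o$, we have $\tau=D'_o+D_o$. Here $D'_o$ has the law of $T_o$ under $Q_x(\cdot\mid T_o<T_z)$, and $D_o$ is the duration of a crossing of $I_o$. The path after $\tau$ has law $Q_z$, and these three objects are independent.

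Under $Q_o$, the local time at $o$ up to $T_z\wedge T_B$ is exponential. Denote its mean by $2/\lambda(o)$. Consider one side of $x$, and use natural scale, oriented so that $x=0$, $o=u>0$ and $z=-w(u)<0$. Let $\bar u\le\infty$ be the end of the state space on this side. The usual formulas for hitting probabilities and Green functions give
\begin{equation}\label{eq:nu}
\nu(do)=\frac{w\,du}{(u+w)^2},\qquad \lambda(o)\,do=\Big(\frac1{u+w}+\frac1{\bar u-u}\Big)du,
\end{equation}
and $Q_o(T_z<\infty)=(\bar u-u)/(\bar u+w)$, read as $1$ if $\bar u=\infty$. Therefore
\begin{equation}\label{eq:nu2}
\nu(do)=Q_x(T_o<T_z<\infty)\,\lambda(o)\,do .
\end{equation}
These identities remain true under any other drift, with $\Psi$, $\mathcal O$ and $z(\cdot)$ kept fixed.

\smallskip
\emph{Step 2: typical values of $o$.} We show that there is a set $\mathcal G\subset\mathcal O$ such that
\begin{equation}\label{eq:good}
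\nu(\mathcal O\setminus\mathcal G)\le C\eta,\qquad\int_{\mathcal G}\lambda(o)\,do\le C\ell,\qquad \E D'_o\le C\ell\,v(I_o)\ \text{ for }o\in\mathcal G.
\end{equation}
We treat each side in the coordinates of \eqref{eq:nu}. Let $u_0=\sup_u\min(u,w(u))$. Since $w$ is nonincreasing, $\min(u,w(u))\le u_0\le\max(u,w(u))$ for every $u$. Hence
\begin{equation}\label{eq:dom}
\frac1{u+w}\le\frac1{\max(u,u_0)},\qquad\frac w{(u+w)^2}\le\frac{u_0}{\max(u,u_0)^2}.
\end{equation}
First discard the set where $w(u)<\eta u$. If $u_1$ is its infimum, then $w\le\eta u_1$ on it. So its $\nu$-mass is at most $\int_{u_1}^\infty\eta u_1u^{-2}du=\eta$. Next, if $\bar u<\infty$, discard the set where $u>(1-\eta)\bar u$. Its mass is at most $\eta$, because $w/(u+w)^2\le1/(4u)$. On the remaining set $u\le u_0/\eta$. By \eqref{eq:nu} and \eqref{eq:dom}, the integral of $\lambda$ over it is at most $1+2\ell$.

We turn to $D'_o$. Write $I=(-w,u)$ and $v=v(I)$, so that $G_I(y,y')=(y+w)(u-y')/(u+w)$ for $y\le y'$. By (C1), $\E D'_o=a(I)-a((-w,0))$. On $(-w,0)^2$, the kernel $G_I-G_{(-w,0)}$ is a positive multiple of $(y+w)(y'+w)$. Its trace equals its norm, which is at most $\|G_I\|_{\rm op}\le v$. Thus
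\[
\E D'_o\le v+\int_0^uG_I(y,y)\,m(dy).
\]
Testing $G_I$ against the indicator of $[y,y']\subset I$ gives
\begin{equation}\label{eq:test}
m([y,y'])\,G_I(y,y')\le v .
\end{equation}
Choose $i\in\mathbb Z$ with $2^i<u\le2^{i+1}$, and put $y_i=2^{i-1}$. Since $w\ge\eta u$, we can split $[0,y_i]$ into at most $C\ell$ intervals on which $y+w$ at most doubles. On $[0,y_i]$, the factor $u-y$ also varies by a factor at most $2$. By \eqref{eq:test}, each of these intervals contributes at most $4v$ to the integral.

For the rest, put $F(y)=m([y_i,y])$ and $F^*(u)=\sup_{y_i\le y<u}(u-y)F(y)$. By \eqref{eq:test}, $F^*(u)\le4v$. Also
\[
\int_{y_i}^uG_I(y,y)\,m(dy)\le\int_{y_i}^u(u-y)\,m(dy)=\int_{y_i}^uF(y)\,dy.
\]
So the last bound in \eqref{eq:good} holds once we discard the $u\in(2^i,2^{i+1}]$ for which
\begin{equation}\label{eq:bad}
\int_{y_i}^uF>e(\ell+1)F^*(u).
\end{equation}
It remains to bound the measure of this set. For $j\in\mathbb Z$, let $E_j$ be the interval of points $y\le2^{i+1}$ with $e^j\le F(y)<e^{j+1}$, and let $l_j$ be its length. Let $u\in E_k$ and $l(u)=u-\inf E_k$. Then $e^kl(u)\le F^*(u)$, and $e^jl_j\le F^*(u)$ for $j<k$. Consequently
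\[
\int_{y_i}^uF\le e\,\ell F^*(u)+e\sum_{j\le k-\ell}e^jl_j .
\]
So \eqref{eq:bad} forces $l(u)<\sum_{j\le k-\ell}e^{j-k}l_j$. Summing over $k$, the set \eqref{eq:bad} has Lebesgue measure at most $2\eta\sum_jl_j\le2^{i+2}\eta$. By \eqref{eq:dom}, the union of these sets over $i$ has $\nu$-mass at most
\[
\sum_{i\in\mathbb Z}2^{i+2}\eta\,\frac{u_0}{\max(2^i,u_0)^2}\le16\eta .
\]
This proves \eqref{eq:good}.

\smallskip
\emph{Step 3: the unbiased measure.} For $o\in\mathcal O$, we extract the following objects from the eight crossings.
\begin{itemize}
\item $X$ is the part of $\gamma^1$ after $T_x$, and $\tau$ is its stopping time from Step 1.
\item $\chi_o$ is the indicator of $\{T_o<T_z<\infty\}$ for the part of $\gamma^2$ after $T_x$.
\item $\wh\lambda_o=2/(\mathcal L_3+\mathcal L_4)$. Here $\mathcal L_j$ is the local time at $o$ of $\gamma^j$, from its first visit to $o$ until its next visit to $z$ or $B$. Thus $\wh\lambda_o$ is $\lambda(o)$ divided by a Gamma$(2)$ variable, and has mean $\lambda(o)$.
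\item $D'_o$ is obtained from the crossing of $I_o$ contained in $\gamma^5$, reversed if necessary so that it ends at $o$. It is the time remaining after the first visit to $x$.
\item $\wh F_o$ is the law of the duration under the estimator \eqref{eq:RB} built from the two crossings of $I_o$ contained in $\gamma^6$ and $\gamma^7$. Its mean is the law of $D_o$.
\item $Z^o$ is the part of $\gamma^8$ after $T_z$.
\end{itemize}
For each $o$, these objects are independent. Set
\[
\widetilde Q=\delta_{X_t}\one\{\tau>t\}+\int_{\mathcal O}\chi_o\wh\lambda_o\Big(\int\one\{D'_o+r\le t\}\,\delta_{Z^o(t-D'_o-r)}\,\wh F_o(dr)\Big)do .
\]
By Step 1 and \eqref{eq:nu2}, $\E\widetilde Q=Q_{x,t}$ under every drift.

\smallskip
\emph{Step 4: truncation.} We now work under the true drift. We remove from $\widetilde Q$ an expected mass at most $C\eta$, so that what remains is bounded by a deterministic measure. Write $a=a(I_o)$ and $v=v(I_o)$. For $o\in\mathcal G$, the inequalities of Markov and Chebyshev give
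\begin{equation}\label{eq:tails}
\PP(D'_o>\eta^{-2}v)\le C\ell\eta^2\le C\eta,\qquad\PP(|D_o-a|>\eta^{-2}v)\le\eta^4 .
\end{equation}
Outside these events, $D'_o+D_o\le\Psi(I_o)\le t$. With \eqref{eq:good}, this gives $Q_x(\tau>t)\le C\eta$. We may therefore remove the first term of $\widetilde Q$, the values $o\notin\mathcal G$, and the event $D'_o>\eta^{-2}v$. We also replace $\wh\lambda_o$ by $\min(\wh\lambda_o,\lambda(o)/\eta)$. This lowers its mean by at most $\lambda(o)\int_0^\eta e^{-s}ds\le\eta\lambda(o)$.

Next consider $\wh F_o$. By (C4), represent the two local times through independent fields $\Phi_1,\Phi_2$. The two durations are $\|\Phi_1\|^2$ and $\|\Phi_2\|^2$, with norms in $L^2(m)$. A unitary rotation of $(\Phi_1,\Phi_2)$ preserves both its law and the pooled local time. Apply a Haar-distributed one. Given the fields, the first duration is then uniform between the two eigenvalues of their Gram matrix, because the squared modulus of one coordinate of a uniform unit vector of $\mathbb C^2$ is uniform on $[0,1]$. So $\wh F_o$ is the conditional mean of this uniform law given the pooled local time.

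The gap between the eigenvalues is at least $\big|\|\Phi_1\|^2-\|\Phi_2\|^2\big|$. Since the durations are independent with density at most $1/v$, the gap is smaller than $\eta v$ with probability at most $2\eta$. Replace $\wh F_o$ by its minimum with the measure $(\eta v)^{-1}\one\{|r-a|\le\eta^{-2}v\}\,dr$. By \eqref{eq:tails} and Jensen's inequality, this removes an expected mass at most $3\eta$ from $\wh F_o$.

The inner integral in $\widetilde Q$ is now at most $(\eta v)^{-1}O_o$, where $O_o$ is the occupation measure of $Z^o$ during the time window
\[
[\,t-\Psi(I_o),\ t-\Psi(I_o)+R\,],\qquad R=3\eta^{-2}v .
\]
We claim that there is a deterministic measure $\cE^o$ with
\begin{equation}\label{eq:occ}
\|\cE^o\|\le2\eta^{-8}R,\qquad\E\|(O_o-\cE^o)_+\|\le C\eta^4R .
\end{equation}
If $z=B$, then $O_o$ is deterministic and we take $\cE^o=O_o$. Otherwise the window is $[0,R]$. Let $\zeta$ be an independent exponential time with mean $R$, and let $O^\zeta$ be the occupation measure of $Z^o$ in $K$ up to time $\zeta$. Take for $\cE^o$ the sum of $\eta^{-8}\E O^\zeta$ and Lebesgue measure on $[B,B+R]$.

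Let $\pi(y)=Q_z(T_y<\zeta)$. The density of $O^\zeta$ at $y$ is zero with probability $1-\pi(y)$, and is exponentially distributed otherwise. Where $\pi(y)\ge\eta^4$, its expected excess over $\eta^{-8}$ times its mean is at most $\exp(-\eta^{-4})\le\eta^4$ times its mean. The set $\{\pi<\eta^4\}$ consists of at most two end intervals of $K$. Each is entered before $\zeta$ with probability at most $\eta^4$, so the expected time spent in this set is at most $2\eta^4R$. Hence $\E\|(O^\zeta-\cE^o)_+\|\le3\eta^4R$. Finally, $O_o\le O^\zeta$ on $K$ on the independent event $\{\zeta>R\}$, which has probability $1/e$. This proves \eqref{eq:occ}.

Replace the inner integral by its minimum with $(\eta v)^{-1}\cE^o$. By \eqref{eq:occ}, this removes from it an expected mass at most $C\eta$. By independence and \eqref{eq:nu2}, the losses at each $o$ are integrated against the probability measure $\nu$. The total loss is therefore at most $C\eta$. What remains of $\widetilde Q$ is bounded by
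\[
\cE_\ell=\int_{\mathcal G}\frac{\lambda(o)}{\eta}\,\frac{\cE^o}{\eta\,v(I_o)}\,do .
\]
By \eqref{eq:good} and \eqref{eq:occ}, $\|\cE_\ell\|\le C\ell\eta^{-12}\le Ce^{13\ell}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:rot}}]
Put $\kappa=\log(e/\epsilon)\ge1$. The left-hand side is at most $2\epsilon$, so we may assume $\kappa^2\le M$. By (C4), represent the local times through independent copies $\Phi=(\Phi_1,\dots,\Phi_M)$ of a centered Gaussian field. Then $g=g(\Phi)$ is an even function of the first eight fields.

Let $O$ be an independent Haar-distributed real orthogonal $M\times M$ matrix. The vector $O\Phi$ has the same law as $\Phi$ and gives the same $\Lambda_M$. If $\bar g(\Phi)$ is the average of $g(O\Phi)$ over $O$, then $\E[g\mid\Lambda_M]=\E[\bar g\mid\Lambda_M]$. Hence
\[
\operatorname{Var}\E[g\mid\Lambda_M]\le\operatorname{Var}\bar g=\E\operatorname{Cov}\big(g(\Phi),g(O\Phi)\mid O\big).
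\]
Let $\varrho\le1$ be the operator norm of the upper left $8\times8$ block of $O$. Given $O$, the first eight coordinates of $\Phi$ and of $O\Phi$ are jointly Gaussian, with a cross-correlation operator of norm $\varrho$. This operator acts on the $d$-th Wiener chaos with norm at most $\varrho^d$. Let $g=\sum_dg_d$ be the chaos expansion. Since $g$ is even, $g_1=0$. With $r=\max(\varrho,1/\kappa)$, the conditional covariance is therefore at most
\[
\sum_{d\ge2}\varrho^d\|g_d\|_2^2\le(\varrho\kappa)^2\sum_{d\ge0}r^d\|g_d\|_2^2\le(\varrho\kappa)^2\|g\|_{1+r}^2 .
\]
The last step is Nelson's hypercontractive inequality \cite{Nel73}. Since $0\le g\le1$,
\[
\|g\|_{1+r}^2\le\epsilon^{2/(1+r)}\le\epsilon^{2-2r}\le\epsilon^2e^{2+2\varrho\kappa}.
\]
Now $\varrho\le8\max_{i,j\le8}|O_{ij}|$, and each $\sqrt M\,O_{ij}$ is sub-Gaussian with an absolute constant. As $\kappa\le\sqrt M$, we obtain
\[
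\operatorname{Var}\E[g\mid\Lambda_M]\le\frac{e^2\epsilon^2\kappa^2}M\,\E\big[M\varrho^2e^{2\sqrt M\varrho}\big]\le\frac{C\epsilon^2\kappa^2}M .
\]
The inequality $(\sqrt s-\sqrt\epsilon)^2\le(s-\epsilon)^2/\epsilon$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:chain}}]
Work under $\mu$. On the $\sigma$-field of $U_1,\dots,U_k$, let $Z_k^2$ be the density of the absolutely continuous part of $\mu'$ with respect to $\mu$, with $Z_k\ge0$. Put $h_k=H^2(\mu_k,\mu'_k)$. Then $Z_0=1$, the process $Z^2$ is a supermartingale, and
\[
\E[Z_k\mid U_1,\dots,U_{k-1}]=Z_{k-1}(1-h_k/2).
\]
Let $\tau$ be the first $k$ with $Z_k\ge2$, or $n$ if there is none. Then $\Sigma:=2-2\E Z_\tau\le2\sum_k\E h_k$, and $\E(Z_\tau-1)^2\le\Sigma$. Since $z\le2(z-1)^2$ for $z\ge2$,
\[
H^2(\mu,\mu')=2-2\E Z_n\le\Sigma+2\E\big[Z_\tau\one\{Z_\tau\ge2\}\big]\le5\Sigma .\qedhere
\]
\end{proof}

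\end{document}
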